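# Weakly continuous quasimonotone operators on a separable reflexive space are rescaled monotone operators inside their noncompactness set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extragradient methods in infinite dimensions are often analyzed for quasimonotone, sequentially weakly continuous operators, and then tested on scalar multiples of monotone operators. We show that this choice of examples is largely forced. Let $\mathcal K$ be quasimonotone and sequentially weakly continuous on the whole of a separable reflexive Banach space. Then there is an open convex set $\mathcal C$ on which $\mathcal K$ is a nonnegative function times a monotone operator. At every point outside the closure of $\mathcal C$, the operator either vanishes or is sequentially weak-to-norm continuous. No Lipschitz condition, and no norm continuity, is assumed. If the space is infinite-dimensional and $\|\mathcal K(u)\|\to\infty$ as $\|u\|\to\infty$, the factorization holds everywhere. This last conclusion fails in the plane, and it fails if quasimonotonicity is required only on a ball. In general, the factors cannot be chosen weakly continuous.

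**Keywords:** variational inequality problem, quasimonotone operator, sequential weak continuity, monotone operator, Minty solution

**MSC 2020:** 47H05, 47J20, 49J40, 26B25

## 1 Introduction

This article studies the structure of the operators that appear in the convergence theory of quasimonotone variational inequalities. Let $\mathcal E$ be a separable reflexive real Banach space with dual $\mathcal E^*$. The reader may keep in mind a Hilbert space, with $\mathcal E^*=\mathcal E$. For a nonempty closed convex set $\mathcal M$ in the domain of an operator $\mathcal K$, the variational inequality problem is:

$$\text{Find } r^*\in\mathcal M \text{ such that } \langle \mathcal K(r^*),y-r^*\rangle\ge0,\quad\forall y\in\mathcal M. \tag{VIP}$$

Its solution set is denoted by $\mathrm{VI}(\mathcal M,\mathcal K)$. We consider operators $\mathcal K:\mathcal O\to\mathcal E^*$ under the following conditions.

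**(A1)** The set $\mathcal O\subset\mathcal E$ is nonempty, convex and sequentially weakly open: a sequence converging weakly to a point of $\mathcal O$ is eventually in $\mathcal O$. The main case is $\mathcal O=\mathcal E$. Nonempty finite intersections of open half-spaces also qualify.

**(A2)** $\mathcal K$ is quasimonotone:
$$\langle\mathcal K(x),y-x\rangle>0\ \Rightarrow\ \langle\mathcal K(y),y-x\rangle\ge0,\quad\forall x,y\in\mathcal O.$$

**(A3)** $\mathcal K$ is sequentially weakly continuous: $x_n\rightharpoonup x$ in $\mathcal O$ implies $\mathcal K(x_n)\rightharpoonup\mathcal K(x)$.

Conditions of this kind are used to carry the extragradient method [13] and the subgradient extragradient method [7] beyond monotone problems in Hilbert spaces. Ceng, Teboulle and Yao [6] treated pseudomonotone operators that are weak-to-norm continuous. That hypothesis excludes the identity, and Vuong [18] replaced it by (A3). Condition (A3) was then used by Boţ, Csetnek and Vuong [3], and for quasimonotone operators by Liu and Yang [14] and by Rehman, Kumam, Ozdemir, Yildirim and Kumam [15].

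The examples in [3] and [15] have the same form. In [3] they are $g(u)(Su+p)$, where $S$ is linear and monotone and $g$ is positive and weakly continuous. In [15] the example is $(5-\|u\|)u$ on the ball of radius $3$ in $\ell_2$. The latter in fact violates (A3): $e_1+e_n\rightharpoonup e_1$, but the images converge weakly to $(5-\sqrt2)e_1$ and not to $4e_1$. Looking for a replacement leads to the following question.

> Apart from weak-to-norm continuous operators, can (A2) and (A3) be satisfied in any other way than by rescaling a monotone operator?

Call $x\in\mathcal O$ a *point of complete continuity* if $x_n\rightharpoonup x$ implies $\|\mathcal K(x_n)-\mathcal K(x)\|\to0$. Put
$$\Omega=\{x\in\mathcal O:\mathcal K(x)\neq0\},\qquad \mathcal N=\{x\in\Omega: x\text{ is not a point of complete continuity}\}.$$
We call $\mathcal N$ the *noncompactness set*. Theorem 3.5 states that, under (A1)–(A3) alone, there is an open convex set $\mathcal C$ such that
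$$\mathcal C\cap\Omega\subset\mathcal N\subset\overline{\mathcal C}\qquad\text{and}\qquad\mathcal K=\varphi\mathcal A\ \text{ on }\mathcal C,$$
with $\varphi\ge0$ and $\mathcal A$ monotone. In infinite dimensions, $\mathcal C=\mathcal O$ if $\mathcal K$ is strongly pseudomonotone, or if $\mathcal O=\mathcal E$ and $\|\mathcal K(u)\|\to\infty$ as $\|u\|\to\infty$.

The condition on the domain matters. Generalized monotonicity is assumed on the whole space in [3], but only on $\mathcal M$ in [15]. Example 4.1 shows that the answer changes when it is assumed only on a ball.

The closest earlier representation theorem is that of Bianchi, Hadjisavvas and Schaible [2]: if both $T$ and $-T$ are pseudomonotone on $\mathbb R^n$, then $T$ is a positive multiple of an affine map with skew linear part. The rescaling of finite data into monotone data was studied in demand theory by John [12]. Closest in mechanism are the results of Debreu and Koopmans [10] and Crouzeix and Lindberg [9] on quasiconvex separable sums, and of Crouzeix and Hassouni [8] on quasimonotone separable products. There, an assumed product structure forces convexity or monotonicity of factors. We assume no product structure. Weak continuity supplies only a triangular one, and only in a limit. We know of no published result that derives a monotone rescaling from weak continuity.

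Three familiar ideas enter the proof. The iterated limits follow the construction of spreading models [5]. The suprema over chains follow Rockafellar [16] and Afriat [1]. The blow-up argument in Lemma 3.1 is a variant of Borel's classical growth lemma.

Section 2 collects notation and auxiliary facts. Section 3 proves the factorization and its consequences. Section 4 gives three examples that mark the limits of the result.

## 2 Preliminaries

Let $T$ map a subset $Y$ of a Banach space into the dual space. For $p,q\in Y$, put
$$a(p,q)=\langle T(p),q-p\rangle,\qquad b(p,q)=\langle T(q),q-p\rangle=-a(q,p),$$
and write $p\prec q$ if $a(p,q)>0$. The operator meant will be clear from the context. In this notation, $T$ is

- *monotone* if $a(p,q)\le b(p,q)$ for all $p,q$;
- *quasimonotone* if $\min\{a(p,q),a(q,p)\}\le0$ for all $p,q$;
- *pseudomonotone* if $a(p,q)\ge0$ implies $b(p,q)\ge0$;
- *strongly pseudomonotone* if, for some $\gamma>0$, $a(p,q)\ge0$ implies $b(p,q)\ge\gamma\|p-q\|^2$.

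A *chain* from $p$ to $q$ is a finite sequence $p=p_0\prec p_1\prec\dots\prec p_k=q$ with $k\ge0$. It is a *cycle* if $p=q$ and $k\ge1$. When all the numbers $b(p_i,p_{i+1})$ are positive, the *gain* of the chain is
$$\prod_{i=0}^{k-1}\frac{a(p_i,p_{i+1})}{b(p_i,p_{i+1})}.$$

**Lemma 2.1.** *Let $\varphi:Y\to(0,\infty)$. Then $T/\varphi$ is monotone on $Y$ if and only if*
$$a(p,q)\,\varphi(q)\le b(p,q)\,\varphi(p)\quad\text{whenever }p\prec q. \tag{1}$$
*In that case, every chain in $Y$ from $p$ to $q$ has gain at most $\varphi(p)/\varphi(q)$.*

**Proof.** Monotonicity means that $a(p,q)/\varphi(p)\le b(p,q)/\varphi(q)$ for all $p,q$. This inequality is unchanged when $p$ and $q$ are exchanged. If neither $p\prec q$ nor $q\prec p$, it holds because $a(p,q)\le0\le b(p,q)$. The bound on the gain follows by multiplying (1) along the chain. □

**Lemma 2.2.** [17] *The domain of a maximal monotone set-valued operator on a Banach space contains the interior of its convex hull.*

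**Lemma 2.3.** [11] *If $\mathcal M\subset\mathcal E$ is nonempty, convex and weakly compact, and $\mathcal A:\mathcal M\to\mathcal E^*$ is monotone, then some $r^*\in\mathcal M$ satisfies $\langle\mathcal A(y),y-r^*\rangle\ge0$ for all $y\in\mathcal M$.*

**Lemma 2.4.** *Assume (A1) and (A3). Let $h_n\rightharpoonup0$ and $g_n\rightharpoonup0$, and put $U_nt=t_1h_n+t_2g_n$ for $t\in\mathbb R^2$. For every $x\in\mathcal O$ and $R>0$ there is $k$ such that*
$$u:=x+U_mt+U_nt'\in\mathcal O\quad\text{and}\quad\|\mathcal K(u)\|\le k$$
*whenever $m,n\ge k$ and $|t|,|t'|\le R$.*

**Proof.** Otherwise, choose for each $k$ a point $u_k$ of this form that violates the conclusion. Then $u_k\rightharpoonup x$. Hence $u_k\in\mathcal O$ eventually, and $\mathcal K(u_k)$ is weakly convergent and therefore bounded. This is a contradiction. □

Interiors and closures refer to the norm topology. Under (A1) and (A3), the set $\mathcal O$ is open and $\langle\mathcal K(x),y-x\rangle$ is jointly continuous in $(x,y)$. Consequently, if $\langle\mathcal K(x),v\rangle>0$, then for all small $\delta>0$,
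$$x-\delta v\prec x\prec x+\delta v\prec x+2\delta v\qquad\text{and}\qquad x\prec x+2\delta v. \tag{2}$$

We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$. It exists for every real sequence that is defined and bounded from some index on. It extends the ordinary limit and commutes with linear combinations, maxima and minima.

## 3 Main results

A *lift* of an operator $T$ on $Y$ is a function $\beta:Y\times\mathbb R\to\mathbb R$ such that

- the operator $(p,s)\mapsto(T(p),\beta(p,s))$ is quasimonotone on $Y\times\mathbb R$, and
- for each $p$, the function $\beta(p,\cdot)$ is bounded on bounded intervals.

The lift is *active at* $p$ if $\beta(p,s)>0$ for some $s$. An operator that has a lift is quasimonotone, as one sees by fixing $s$.

We first show that an active lift controls the gains of cycles. We then construct lifts from the failure of complete continuity.

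**Lemma 3.1.** *Let $\beta$ be a lift of $T$ that is active at $q$.*

(i) *If $p\prec q$, then $b(p,q)>0$ and $\beta$ is active at $p$.*

(ii) *The gain of every cycle through $q$ is defined and is at most $1$.*

**Proof.** Let $p\prec q$, and write $a=a(p,q)>0$ and $b=b(p,q)\ge0$. Suppose that $\beta(q,s)\ge\mu>0$ and $\tau>b/\mu$. Then $-b+\tau\beta(q,s)>0$, which says that $(q,s)\prec(p,s+\tau)$ for the lifted operator. Quasimonotonicity gives $-a+\tau\beta(p,s+\tau)\ge0$. Thus
$$\beta(p,s+\tau)\ge\frac a\tau\qquad\text{for all }\tau>\frac b\mu. \tag{3}$$
In particular, $\beta$ is active at $p$. If $b=0$, letting $\tau\downarrow0$ contradicts the local boundedness of $\beta(p,\cdot)$. This proves (i).

Applying (i) backwards along a cycle through $q$ shows that its gain $\Gamma$ is defined. Suppose that $\Gamma>1$. Let $k$ be the number of steps in the cycle, and choose $\theta>1$ with $\Lambda:=\Gamma\theta^{-k}>1$. With $\tau=\theta b/\mu$, inequality (3) reads
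$$\beta(q,s)\ge\mu\quad\Longrightarrow\quad\beta\Big(p,s+\frac{\theta b}{\mu}\Big)\ge\frac{a}{\theta b}\,\mu.$$
Apply this implication to each step, going backwards once around the cycle. We obtain $c>0$, depending only on the cycle and on $\theta$, such that
$$\beta(q,s)\ge\mu>0\quad\Longrightarrow\quad\beta\Big(q,s+\frac c\mu\Big)\ge\Lambda\mu.$$
Iteration gives $\beta(q,s_j)\ge\Lambda^j\mu$, where $s_j=s+(c/\mu)\sum_{i=0}^{j-1}\Lambda^{-i}$. The sequence $\{s_j\}$ is bounded, which is a contradiction. □

**Lemma 3.2.** *Assume (A1)–(A3), and let $z\in\mathcal N$. There is a map $B=(B_1,B_2):\mathcal O\times\mathbb R^2\to\mathbb R^2$ with the following properties.*

(i) *For each $x$, the map $B(x,\cdot)$ is bounded on bounded sets and $B(x,0)=0$. Moreover, $B_2(z,(1,0))>0$.*

(ii) *The operator $T(x,t)=(\mathcal K(x),B(x,t))$ has a lift $\beta$ that is active at $(z,0)$. In particular, $T$ is quasimonotone.*

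(iii) *If $\beta$ is active at $(x,0)$, then $x$ is not a point of complete continuity.*

**Proof.** Choose $h_n\rightharpoonup0$ and $c>0$ such that $\xi_n=\mathcal K(z+h_n)-\mathcal K(z)$ satisfies $\|\xi_n\|>c$. By (A3), $\xi_n\rightharpoonup0$. Take unit vectors $v_n$ with $\langle\xi_n,v_n\rangle>c$. By reflexivity, we may assume that $v_n\rightharpoonup v$. Then $g_n=v_n-v$ is weakly null, and
$$\liminf_n\langle\mathcal K(z+h_n),g_n\rangle=\liminf_n\big(\langle\xi_n,v_n\rangle-\langle\xi_n,v\rangle+\langle\mathcal K(z),g_n\rangle\big)\ge c.$$

With $U_n$ as in Lemma 2.4, define
$$\begin{aligned}
B_1(x,t)&=\operatorname{Lim}_m\langle\mathcal K(x+U_mt),h_m\rangle,\\
B_2(x,t)&=\operatorname{Lim}_m\langle\mathcal K(x+U_mt),g_m\rangle,\\
\beta(x,t,s)&=\operatorname{Lim}_m\operatorname{Lim}_n\langle\mathcal K(x+U_mt+h_n+sg_n),g_n\rangle .
\end{aligned}$$
By Lemma 2.4, these limits exist and, for fixed $x$, are bounded on bounded sets of $(t,s)$. Clearly $B(x,0)=0$ and $B_2(z,(1,0))=\beta(z,0,0)\ge c$. This proves (i).

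Given two triples $(x,t,s)$ and $(x',t',s')$, set
$$u_{mn}=x+U_mt+h_n+sg_n,\qquad u'_{mn}=x'+U_mt'+h_n+s'g_n.$$
For fixed large $m$, condition (A3) gives $\mathcal K(u_{mn})\rightharpoonup\mathcal K(x+U_mt)$ as $n\to\infty$. It also gives $\mathcal K(x+U_mt)\rightharpoonup\mathcal K(x)$ as $m\to\infty$. Therefore
$$\operatorname{Lim}_m\operatorname{Lim}_n\langle\mathcal K(u_{mn}),u'_{mn}-u_{mn}\rangle=\langle\mathcal K(x),x'-x\rangle+B(x,t)\cdot(t'-t)+\beta(x,t,s)(s'-s).$$
The same identity holds with the triples exchanged. The inequality $\min\{a(u_{mn},u'_{mn}),a(u'_{mn},u_{mn})\}\le0$ passes to the limit, so $\beta$ is a lift of $T$. This proves (ii).

If $x$ is a point of complete continuity, then $\mathcal K(x+h_n+sg_n)\to\mathcal K(x)$ in norm. Since $g_n\rightharpoonup0$, we get $\beta(x,0,s)=0$ for every $s$. This proves (iii). □

The first component of $T(x,t)$ does not depend on $t$. Hence a chain for $\mathcal K$, copied into any slice $\mathcal O\times\{t\}$, is a chain for $T$ with the same numbers $a$ and $b$.

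Define
$$\mathcal D=\{x\in\mathcal O: x\prec z\text{ for some }z\in\mathcal N\},\qquad\mathcal C=\operatorname{conv}\mathcal D.$$

**Lemma 3.3.** *Assume (A1)–(A3). The sets $\mathcal D$ and $\mathcal C$ are open, and*
$$\mathcal C\cap\Omega=\mathcal D=\operatorname{int}\mathcal N,\qquad\mathcal N\subset\overline{\mathcal D}.$$
*Every chain ending in $\mathcal D$ lies in $\mathcal D$, and its gain is defined.*

**Proof.** Let $x\prec z\in\mathcal N$, and take $T$ and $\beta$ from Lemma 3.2. Then $(x,0)\prec(z,0)$. By Lemma 3.1(i), $b(x,z)>0$ and $\beta$ is active at $(x,0)$. Since $x\prec z$ forces $\mathcal K(x)\ne0$, Lemma 3.2(iii) gives $x\in\mathcal N$. Thus $\mathcal D\subset\mathcal N$, and the assertion about chains follows by backward induction.

The set $\mathcal D$ is open by the continuity of $a$, and so is its convex hull. By (2), we have $\mathcal N\subset\overline{\mathcal D}$ and $\operatorname{int}\mathcal N\subset\mathcal D$.

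It remains to show that $\mathcal C\cap\Omega\subset\mathcal D$. Let $x\in\mathcal C\cap\Omega$. Since $\mathcal C$ is open, some $w\in\mathcal C$ satisfies $\langle\mathcal K(x),w-x\rangle>0$. The point $w$ is a convex combination of points of $\mathcal D\subset\mathcal N$. One of them, say $z$, satisfies $x\prec z$. Hence $x\in\mathcal D$. □

To construct a finite positive multiplier, we must bound the gains of chains between distinct points, and not only those of cycles. The next lemma does this through an alternative. Either the added variables allow every such chain to be closed into a cycle, or they produce a potential for $\mathcal K$.

**Lemma 3.4.** *Assume (A1)–(A3). For any $x,y\in\mathcal D$, the gains of the chains from $x$ to $y$ are bounded above.*

**Proof.** We may assume that such a chain exists. By (2) and the openness of $\mathcal D$, there are $w,z\in\mathcal D$ with
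$$y\prec w\prec z\qquad\text{and}\qquad y\prec z.$$
Take $B$, $T$ and $\beta$ from Lemma 3.2 at the point $z$. Since $(w,0)\prec(z,0)$, the lift $\beta$ is active at $(w,0)$.

Let $G\subset\mathcal O\times\mathbb R^2$ be the set of points from which some chain for $T$ leads to $(w,0)$. If $P\prec Q$ and $Q\in G$, then $P\in G$. Hence
$$\langle T(P),Q-P\rangle\le0\qquad\text{for all }P\notin G,\ Q\in G. \tag{4}$$

**Case 1:** $G$ contains every point $P$ with $B_2(P)>0$.

Write $t^s=(1,s)$. Since $B_2(z,t^0)>0$, we can fix $s>0$ so large that
$$(z,t^0)\prec(x,t^s)\qquad\text{and}\qquad(z,t^0)\prec(y,t^s).$$
The second relation and the quasimonotonicity of $T$ give
$$sB_2(y,t^s)\ge\langle\mathcal K(y),z-y\rangle>0.$$
Thus $(y,t^s)\in G$. Also $(w,0)\prec(z,t^0)$, because $w\prec z$ and $B(w,0)=0$. We can therefore fix a chain
$$\Pi:\qquad(y,t^s)\prec\dots\prec(w,0)\prec(z,t^0)\prec(x,t^s).$$
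Any chain for $\mathcal K$ from $x$ to $y$, copied into the slice $\mathcal O\times\{t^s\}$, closes $\Pi$ into a cycle through $(w,0)$. By Lemma 3.1(ii), the gain of $\Pi$ is a well-defined positive number, and the gain of the copied chain is at most its reciprocal.

**Case 2:** There is $P^*\notin G$ with $B_2(P^*)>0$.

Let $Y$ be the set of points of $\mathcal O$ from which some chain for $\mathcal K$ leads to $w$. For $u\in Y$ we have $(u,0)\in G$, so
$$f(u):=\sup\{s\in\mathbb R:(u,(0,s))\in G\}\ge0.$$
Inequality (4) with $P=P^*$ shows that $f(u)<\infty$.

If $s>f(u)$, then $(u,(0,s))\notin G$, and (4) gives
$$\langle\mathcal K(u),u'-u\rangle\le B_2(u,(0,s))\,(s-s')\qquad\text{whenever }(u',(0,s'))\in G. \tag{5}$$
Taking $u'=u$ and $s'=0$, we see that $B_2(u,(0,s))\ge0$. By Lemma 3.2(i), these numbers have a finite cluster value $\lambda(u)\ge0$ as $s\downarrow f(u)$. Pass to this limit in (5), and then let $s'$ tend to $f(u')$ through admissible values. We obtain
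$$\langle\mathcal K(u),u'-u\rangle\le\lambda(u)\big(f(u)-f(u')\big),\qquad\forall u,u'\in Y. \tag{6}$$

Let $Y_0$ be the set of points from which some chain leads to $y$. Since $y\prec w$, each $u\in Y_0$ belongs to $Y$ and satisfies $u\prec u'$ for some $u'\in Y$. Hence $\lambda(u)>0$ by (6). For $u,u'\in Y_0$, divide (6) by $\lambda(u)$ and add the corresponding inequality with $u$ and $u'$ exchanged. This shows that $\mathcal K/\lambda$ is monotone on $Y_0$. Every chain from $x$ to $y$ lies in $Y_0$, so by Lemma 2.1 its gain is at most $\lambda(x)/\lambda(y)$. □

**Theorem 3.5.** *Let $\mathcal E$ be a separable reflexive Banach space, and let $\mathcal K:\mathcal O\to\mathcal E^*$ satisfy (A1)–(A3). There is an open convex set $\mathcal C\subset\mathcal O$, possibly empty, with the following properties.*

(i) *$\operatorname{int}\mathcal N=\mathcal C\cap\Omega$ and $\mathcal N\subset\overline{\mathcal C}$. If $\mathcal K$ is uniformly continuous on bounded subsets of $\mathcal O$, then $\mathcal N=\mathcal C\cap\Omega$.*

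(ii) *There are a monotone operator $\mathcal A:\mathcal C\to\mathcal E^*$ and a function $\varphi:\mathcal C\to[0,\infty)$ such that*
$$\mathcal K(x)=\varphi(x)\mathcal A(x),\qquad\forall x\in\mathcal C.$$
*If $\mathcal K$ is pseudomonotone, then $\varphi$ can be chosen positive on all of $\mathcal C$.*

**Proof.** The first assertion of (i) is contained in Lemma 3.3. Suppose that $\mathcal K$ is uniformly continuous on bounded sets, and let $z\in\mathcal N$. Choose $h_n\rightharpoonup0$ and $c>0$ with $\|\mathcal K(z+h_n)-\mathcal K(z)\|>c$. For each $x$ near $z$, we have $\mathcal K(x)\ne0$ and $\|\mathcal K(x+h_n)-\mathcal K(x)\|>c/2$ for large $n$. Thus $\mathcal N$ is open, which completes (i).

For (ii), assume that $\mathcal D\ne\emptyset$. For $x,y\in\mathcal D$, let $\rho(x,y)$ be the supremum of the gains of the chains from $x$ to $y$, with $\rho(x,y)=0$ if there is none. By Lemma 3.4, $\rho$ is finite. Let $\{d_j\}$ be a dense sequence in $\mathcal D$. Choose $c_j>0$ with $c_j\rho(d_i,d_j)\le2^{-j}$ for all $i\le j$, and set
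$$\varphi(x)=\sum_{j=1}^\infty c_j\,\rho(x,d_j)\in[0,\infty],\qquad x\in\mathcal D.$$
Then $\varphi(d_i)<\infty$ for every $i$. If $x\prec y$ in $\mathcal D$, we can put this step in front of any chain starting at $y$. Therefore
$$\varphi(x)\ge\frac{a(x,y)}{b(x,y)}\,\varphi(y). \tag{7}$$

Fix $x\in\mathcal D$. The sets $\{d\in\mathcal D:d\prec x\}$ and $\{d\in\mathcal D:x\prec d\}$ are open, and they are nonempty by (2). Hence $d_i\prec x\prec d_j$ for some $i,j$. The first relation and (7) give $\varphi(x)<\infty$. The second gives $\varphi(x)\ge c_j\rho(x,d_j)>0$. By (7) and Lemma 2.1, $\mathcal A=\mathcal K/\varphi$ is monotone on $\mathcal D$.

On $\mathcal C\setminus\mathcal D$ we have $\mathcal K=0$. Take a maximal monotone extension $\widehat{\mathcal A}$ of $\mathcal A$. By Lemma 2.2, its domain contains $\mathcal C$. For $x\in\mathcal C\setminus\mathcal D$, choose $\mathcal A(x)\in\widehat{\mathcal A}(x)$ and put $\varphi(x)=0$.

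If $\mathcal K$ is pseudomonotone, every zero $x$ satisfies $\langle\mathcal K(y),y-x\rangle\ge0$ for all $y$. We may then put $\mathcal A(x)=0$ and $\varphi(x)=1$ on $\mathcal C\setminus\mathcal D$ instead, and $\mathcal A$ remains monotone. □

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\mathcal E$ be infinite-dimensional. Suppose that either*

(a) *$\mathcal O=\mathcal E$ and $\|\mathcal K(u)\|\to\infty$ as $\|u\|\to\infty$, or*

(b) *$\mathcal K$ is strongly pseudomonotone on $\mathcal O$.*

*Then $\mathcal C=\mathcal O$. Thus $\mathcal K$ is a nonnegative multiple of a monotone operator on its whole domain.*

**Proof.** Since $\mathcal E$ is reflexive and infinite-dimensional, it contains a weakly null sequence of unit vectors $e_n$. Fix $x\in\mathcal O$.

In case (a), for large $R$ we have $\|\mathcal K(x+Re_n)\|>\|\mathcal K(x)\|+1$ for all $n$. In case (b), change signs so that $\langle\mathcal K(x),e_n\rangle\ge0$. Then $\langle\mathcal K(x+e_n),e_n\rangle\ge\gamma$ for large $n$. In both cases $x$ is not a point of complete continuity, so $\mathcal N=\Omega$.

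In case (a), $\Omega$ contains the complement of a ball. In case (b), it omits at most one point of $\mathcal O$. Hence the closed convex set $\overline{\mathcal C}\supset\Omega$ contains $\mathcal O$. Since $\mathcal C$ is open and convex, $\mathcal O\subset\operatorname{int}\overline{\mathcal C}=\mathcal C$. □

**Corollary 3.7.** *In the setting of Theorem 3.5, let $\mathcal M\subset\mathcal C$ be nonempty, closed and convex. Then*
$$\mathrm{VI}(\mathcal M,\mathcal K)=\mathrm{VI}(\mathcal M,\mathcal A)\cup\{x\in\mathcal M:\mathcal K(x)=0\}.$$
*If $\mathcal M$ is bounded, there is also a Minty solution, that is, a point $r^*\in\mathcal M$ with*
$$\langle\mathcal K(y),y-r^*\rangle\ge0,\qquad\forall y\in\mathcal M. \tag{8}$$

**Proof.** The first assertion holds because $\varphi>0$ wherever $\mathcal K\ne0$. For the second, apply Lemma 2.3 to $\mathcal A$ and multiply by $\varphi(y)$. □

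Inequality (8) is the property of $r^*$ on which the basic estimate [15, Lemma 3.3] rests. Its solvability is a separate hypothesis in [14,19]. Under Corollary 3.6(a), it is automatic on every bounded feasible set.

For gradients, the same mechanism gives an alternative with no rescaling and no exceptional points. The proof combines a splitting of Brézis–Lieb type [4] with a phenomenon of Debreu–Koopmans type [10].

**Theorem 3.8.** *Let $\mathcal O$ satisfy (A1). Let $f:\mathcal O\to\mathbb R$ be quasiconvex and Gâteaux differentiable, and let $\nabla f$ satisfy (A3). Then $f$ is convex or $f$ is sequentially weakly continuous.*

**Proof.** Suppose that $h_n\rightharpoonup0$ and $|f(z+h_n)-f(z)|\ge c>0$ for some $z\in\mathcal O$. Put
$$q(s)=\operatorname{Lim}_nf(z+sh_n)-f(z).$$
By Lemma 2.4 and the mean value theorem, $q$ is well defined and Lipschitz on bounded intervals. Also $q(0)=0\ne q(1)$. For $x\in\mathcal O$ and large $n$,
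$$f(x+sh_n)-f(z+sh_n)=\int_0^1\langle\nabla f(z+\theta(x-z)+sh_n),x-z\rangle\,d\theta.$$
By (A3) and the compactness of $[0,1]$, the integrands converge uniformly, and the integral tends to $f(x)-f(z)$. Hence
$$f(x)+q(s)=\operatorname{Lim}_nf(x+sh_n),$$
and this function is quasiconvex on $\mathcal O\times\mathbb R$.

Let $S$ be the set, of full measure, on which $q$ is differentiable. If a quasiconvex function has a positive derivative at $P$ in the direction $Q-P$, then its value at $Q$ exceeds its value at $P$. Thus $(\nabla f(x),q'(s))$ is quasimonotone on $\mathcal O\times S$. Replacing $h_n$ by $-h_n$ if necessary, we may assume that $q'$ is positive at some point of $S$.

If $f$ is not convex, then $\nabla f$ is not monotone. So there is a pair $x\prec y$ with $a:=a(x,y)>b:=b(x,y)\ge0$. Fix $b'\in(b,a)$. Given $s\in S$ with $q'(s)\ge\mu>0$, choose $\tau\in(b/\mu,b'/\mu)$ with $s+\tau\in S$. The argument for (3) gives $q'(s+\tau)\ge a/\tau\ge(a/b')\mu$. On iteration, the lower bounds grow geometrically while the steps $\tau$ are summable. This contradicts the local Lipschitz continuity of $q$. □

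## 4 Illustrative examples

The first example shows that Corollary 3.6 needs infinite dimension, and that a ball cannot replace $\mathcal O$ in Theorem 3.5.

**Example 4.1.** On $\mathbb R^2$, let $J(x_1,x_2)=(-x_2,x_1)$ and
$$g(x)=\frac1{12}+\frac{2(x_1^2-x_2^2)^2}{1+|x|^4},\qquad H(x)=g(x)x,\qquad F=J+\varepsilon H,$$
where $0<\varepsilon<1/4$. In polar coordinates, $g=\frac1{12}+\frac{2r^4}{1+r^4}\cos^22\theta$. Thus $rg_r$ is nonnegative and bounded, and $|g_\theta|\le4$. The map $F$ is smooth and Lipschitz continuous, and $|F(x)|\ge|x|$.

For $x\neq0$, the vectors orthogonal to $F(x)$ are the multiples of $v=x-\varepsilon g(x)Jx$, and
$$\langle DF(x)v,v\rangle=\varepsilon r^2\big[g(1+\varepsilon^2g^2)+rg_r-\varepsilon gg_\theta\big]>0.$$
At the origin, $\langle DF(0)v,v\rangle=\varepsilon|v|^2/12$ for all $v$. So for any $x$ and $v\ne0$, the function $s\mapsto\langle F(x+sv),v\rangle$ has a positive derivative at each of its zeros. Hence $F$ is pseudomonotone on $\mathbb R^2$.

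Consider the points
$$p_0=p_5=(1,0),\quad p_1=(2,2),\quad p_2=(-2,2),\quad p_3=(-2,-2),\quad p_4=(2,-2).$$
The numbers $\omega_i=\langle Jp_i,p_{i+1}\rangle$ are $2,8,8,8,2$. With $\Delta_i=p_{i+1}-p_i$, we have
$$a(p_i,p_{i+1})=\omega_i+\varepsilon\langle H(p_i),\Delta_i\rangle,\qquad b(p_i,p_{i+1})=\omega_i+\varepsilon\langle H(p_{i+1}),\Delta_i\rangle.$$
For small $\varepsilon$, the points therefore form a cycle. Here $H(p_0)=\frac{13}{12}p_0$ and $H(p_i)=\frac1{12}p_i$ for $1\le i\le4$, while $\sum_i|\Delta_i|^2/\omega_i=11$. The logarithm of the gain is
$$-\varepsilon\sum_{i=0}^4\frac{\langle H(p_{i+1})-H(p_i),\Delta_i\rangle}{\omega_i}+O(\varepsilon^2)=-\varepsilon\Big(\frac{11}{12}-\frac12-\frac12\Big)+O(\varepsilon^2)=\frac\varepsilon{12}+O(\varepsilon^2).$$
By Lemma 2.1, for small $\varepsilon$ the map $F$ is not a nonnegative multiple of a monotone operator, even on these five points.

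Now let $\mathcal K(x,h)=(F(x),\varepsilon h)$ on $\mathbb R^2\times\ell_2$, and let $\mathcal M$ be the closed ball of radius $3$. This operator is Lipschitz and sequentially weakly continuous, with no point of complete continuity. Moreover, $\mathcal K(0)=0$ and $\|\mathcal K(u)\|\ge\varepsilon\|u\|$.

Let $u=(x,h)\in\mathcal M$, and let $v=(\xi,k)$ be a unit vector orthogonal to $\mathcal K(u)$. Then $|\langle Jx,\xi\rangle|\le7\varepsilon$, and
$$\langle D\mathcal K(u)v,v\rangle=\varepsilon\big[\langle DH(x)\xi,\xi\rangle+1-|\xi|^2\big].$$
The bracket is continuous on the compact set $\{|x|\le3,\ |\xi|\le1\}$. It is at least $1/12$ where $\langle Jx,\xi\rangle=0$, since there $x=0$ or $\xi$ is parallel to $x$. For small $\varepsilon$, it is therefore positive wherever $|\langle Jx,\xi\rangle|\le7\varepsilon$. As above, $\mathcal K$ is pseudomonotone on $\mathcal M$.

Thus $\mathcal K$ satisfies all four standing conditions of [15] on the ball used there. It is not a rescaled monotone operator on that ball, whose interior contains the points $(p_i,0)$.

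The next example shows that $\mathcal C$ can be a proper nonempty subset of the space, and that the factorization can break down beyond it.

**Example 4.2.** On $\mathbb R\times\ell_2$, let
$$\mathcal K(s,h)=\big(1,\max\{-s,0\}\,h\big).$$
This operator has no zeros, satisfies (A3) and is Lipschitz on bounded sets. Its noncompactness set is $\{s<0\}$. There it equals $|s|$ times the gradient of the convex function $-\log|s|+\frac12\|h\|^2$.

Two points of that half-space therefore cannot precede each other. If $s\ge0$ and $(s,h)\prec(s',h')$, then $s'>s$, which excludes $(s',h')\prec(s,h)$. Hence $\mathcal K$ is quasimonotone on the whole space, and $\mathcal C=\{s<0\}$.

For a unit vector $e$ and $t,\delta>0$, the chain
$$(-1,e)\prec(0,te)\prec(\delta,0)$$
has gain $t$. Since $t$ is arbitrary, Lemma 2.1 shows that $\mathcal K$ is not a rescaled monotone operator on any larger open half-space.

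In the examples of [3], both factors are weakly continuous. The last example shows that this cannot be required in Theorem 3.5 or Corollary 3.6.

**Example 4.3.** For $u\in\ell_2$ and $1\le j\le\infty$, put
$$w_i(u)=\max\big\{1-(u_1^2+\dots+u_i^2)^{1/2},\,0\big\},\qquad\sigma_j(u)=\frac14\sum_{i\le j}w_i(u)u_i^2,$$
and let $\mathcal K(u)=(e^{\sigma_j(u)}u_j)_{j\ge1}$. Since $0\le\sigma_j\le1/4$, we have $\|u\|\le\|\mathcal K(u)\|\le e^{1/4}\|u\|$. Each coordinate of $\mathcal K$ is a continuous function of finitely many coordinates, so (A3) holds.

We check that $\mathcal A=e^{-\sigma_\infty}\mathcal K$ is monotone. The set $I(u)=\{i:w_i(u)>0\}$ is an initial segment, and $\sum_{i\in I(u)}u_i^2\le1$. Given $u$ and $u'$, we may assume that $I(u')\subset I(u)$. Then
$$\sum_i|w_i(u)u_i^2-w_i(u')u_i'^2|\le\sum_{i\in I(u)}|w_i(u)-w_i(u')|u_i^2+\sum_{i\in I(u')}|u_i^2-u_i'^2|\le3\|u-u'\|.$$
So $r_j=\sigma_\infty-\sigma_j\in[0,1/4]$ satisfies $|r_j(u)-r_j(u')|\le\frac34\|u-u'\|$, and $r_j(u)=r_j(u')=0$ for $j\notin I(u)$. The $j$th coordinate of $(\mathcal A(u)-u)-(\mathcal A(u')-u')$ is
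$$\big(e^{-r_j(u)}-e^{-r_j(u')}\big)u_j+\big(e^{-r_j(u')}-1\big)(u_j-u_j').$$
This vector has norm at most $(\frac34+\frac14)\|u-u'\|$. Hence $\mathcal A$ is monotone and $\mathcal K$ is pseudomonotone.

For $n\ge2$ and $R\ge1$, let
$$y_n=\tfrac14e_1+\tfrac14e_n+Re_{n+1},\qquad y_n'=\tfrac14e_1+(R+1)e_{n+1}.$$
Both sequences converge weakly to $e_1/4\in\Omega$. With $\eta=(1-\sqrt2/4)/64>0$, we have $y_n\prec y_n'$ and
$$\frac{a(y_n,y_n')}{b(y_n,y_n')}=e^\eta\,\frac{R-1/16}{R+1}.$$
For large $R$, this is a constant greater than $1$. By Lemma 2.1, it is a lower bound for $\varphi(y_n)/\varphi(y_n')$ in every factorization of $\mathcal K$ as in Theorem 3.5. So $\varphi$ is not sequentially weakly continuous. Neither is $\mathcal K/\varphi$, as its first coordinate shows.

## 5 Conclusion

A quasimonotone, sequentially weakly continuous operator defined on all of a separable reflexive space is a rescaled monotone operator on an open convex set. Outside the closure of that set, it is completely continuous wherever it does not vanish. In infinite dimensions, coercivity in norm or strong pseudomonotonicity makes the rescaling global. Operators of a different kind do exist if quasimonotonicity is required only on a ball.

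The multiplier is built from suprema over chains, and we give no way of computing it. We have not determined whether it can be chosen norm continuous. We also leave open whether, without uniform continuity, the factorization extends to the points of $\mathcal N$ on the boundary of $\mathcal C$.

## References

[1] S. N. Afriat, *The construction of utility functions from expenditure data*, Int. Econ. Rev. **8** (1967), 67–77.

[2] M. Bianchi, N. Hadjisavvas, and S. Schaible, *On pseudomonotone maps T for which −T is also pseudomonotone*, J. Convex Anal. **10** (2003), 149–168.

[3] R. I. Boţ, E. R. Csetnek, and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, Eur. J. Oper. Res. **287** (2020), 49–60; arXiv:1808.08084.

[4] H. Brézis and E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc. **88** (1983), 486–490.

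[5] A. Brunel and L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory **7** (1974), 294–299.

[6] L. C. Ceng, M. Teboulle, and J. C. Yao, *Weak convergence of an iterative method for pseudomonotone variational inequalities and fixed-point problems*, J. Optim. Theory Appl. **146** (2010), 19–31.

[7] Y. Censor, A. Gibali, and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[8] J.-P. Crouzeix and A. Hassouni, *Quasimonotonicity of separable operators and monotonicity indices*, SIAM J. Optim. **4** (1994), 649–658.

[9] J.-P. Crouzeix and P. O. Lindberg, *Additively decomposed quasiconvex functions*, Math. Programming **35** (1986), 42–57.

[10] G. Debreu and T. C. Koopmans, *Additively decomposed quasiconvex functions*, Math. Programming **24** (1982), 1–38.

[11] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964), 445–447.

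[12] R. John, *The concave nontransitive consumer*, J. Global Optim. **20** (2001), 297–308.

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon **12** (1976), 747–756.

[14] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[15] H. ur Rehman, P. Kumam, M. Ozdemir, I. Yildirim, and W. Kumam, *A class of strongly convergent subgradient extragradient methods for solving quasimonotone variational inequalities*, Demonstr. Math. **56** (2023), doi:10.1515/dema-2022-0202.

[16] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math. **17** (1966), 497–510.

[17] R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.

[18] P. T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl. **176** (2018), 399–409.

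[19] M. Wang, H. Liu, and J. Yang, *A reconsideration of quasimonotone variational inequality problems*, arXiv:2506.09389 (2025).
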